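# Distance-limited facility location on planar networks with a linear reliability order of edges

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider placing $k$ facilities so that as much demand as possible, in expectation, lies within distance $R$ of a facility after edges fail according to a linear reliability order. The greedy algorithm has ratio $1-1/e$, and an approximation scheme is known for planar networks with unit lengths and $R=1$. We prove that planarity does not help for general $R$. Unless P = NP, no polynomial time algorithm has ratio $1-1/e+\varepsilon$, even for a single order on a square grid with unit lengths and unit demands (edges of reliability zero are allowed). On $n$-node grids the bound survives a violation of the distance limit by a factor $1+n^{-\gamma}$, for any fixed $\gamma>0$. In contrast, for a single order and any fixed $\varepsilon,\eta>0$, local search attains ratio $1-\varepsilon$ on every planar network if the limit may be violated by a factor $1+\eta$. We also show that the problem is strongly NP-hard on trees with a single order, and that the scheme does not extend to two orders unless P = NP.

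**Keywords** Facility location · Dependent edge failures · Planar networks · Hardness of approximation · Local search

## 1 Introduction

After a disaster, a relief facility is useful to a demand point only if a short route between them remains open. We study how well $k$ facilities can be placed for this purpose when the network is planar, as road networks approximately are. Edges fail according to a *Linear Reliability Order* (LRO), a model due to Gunnec and Salman (2007) in which an edge can survive only if all more reliable edges survive.

Hassin et al. (2017) solved the location problem exactly for one or two LROs when routes may be arbitrarily long. They also introduced the version with a distance limit $R$, called MAX-EXP-COVER-LRO-R. They proved it NP-hard for a single LRO, using complete bipartite graphs, and obtained the ratio $1-1/e$. Narayanaswamy et al. (2018) then treated unit lengths with $R=1$. For that case they gave a polynomial time approximation scheme (PTAS) on planar graphs and an exact algorithm on graphs of bounded treewidth.

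Related problems without failures also benefit from the structure of the network. Maximum covering location is polynomial on trees (Megiddo et al. 1983). Local search gives a PTAS for $k$-median on planar graphs (Cohen-Addad et al. 2019), and for maximum coverage whenever exchange graphs have small separators (Chaplick et al. 2018). Recently, Bhore et al. (2026) improved on $1-1/e$ for a wider class of sparse set systems. We are not aware of an earlier approximation bound specific to planar networks, in either direction, for an LRO with general $R$.

Our main lower bound shows that the ratio of Hassin et al. cannot be improved even on a square grid with unit lengths and unit demands, unless P = NP. The idea is that failures and the distance limit act in opposite directions. Failures remove weak edges, while the limit excludes strong routes that are long. Together they let one order imitate any fixed number of unrelated planar networks drawn on top of each other.

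The construction needs distances to be measured with high precision, and we prove that this is unavoidable. For a single LRO on a planar network and any fixed $\varepsilon>0$, the picture is as follows.

| Distance limit | What can be guaranteed |
|---|---|
| None | The optimum (Hassin et al. 2017) |
| Exact, or violated by a factor $1+n^{-\gamma}$, $\gamma>0$ fixed | $1-1/e$, and no larger constant unless P = NP |
| Violated by a factor $1+n^{-o(1)}$ | $1-\varepsilon$ in subexponential time |
| Violated by a factor $1+\eta$, $\eta>0$ fixed | $1-\varepsilon$ in polynomial time |

The algorithm is local search, analyzed in the framework of Mustafa and Ray (2010) and Chaplick et al. (2018). That framework needs small separators, which the lower bound shows cannot be expected for exact distances. The new ingredient is an approximate separator that works for all realizations of an LRO at once.

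Section 2 defines the problem. Section 3 proves the lower bound for grids, and Sect. 4 gives the approximation scheme. Section 5 treats trees and the case of two orders, and Sect. 6 concludes.

## 2 Problem definition

The input is an undirected graph $G=(V,E)$ with $n$ nodes, a nonnegative length and a reliability in $[0,1]$ for each edge, demands $w_u\ge0$, an integer $1\le k\le n$, and a limit $R>0$. A facility may be placed at any node.

Under an LRO, a threshold $\theta$ is drawn uniformly from $(0,1]$, and the edges of reliability at least $\theta$ survive. The realizations of positive probability therefore form a chain $G_1\subset G_2\subset\dots\subset G_L$ with $L\le |E|+1$. Let $P(q)$ be the probability of $G_q$ and let $d_q$ denote distance in $G_q$. For $F\subseteq V$, put

$$\operatorname{cov}_r(F)=\sum_{q=1}^{L}\ \sum_{u:\,d_q(u,F)\le r}P(q)\,w_u .$$

MAX-EXP-COVER-LRO-R: Find $F\subseteq V$, $|F|\le k$, to *maximize* $\operatorname{cov}_R(F)$.

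We denote the optimal value by OPT. With two LROs there are two reliability vectors, each with a given probability, and $\operatorname{cov}_r$ is averaged over them.

**Definition 2.1** An algorithm has *ratio $\alpha$ with stretch $1+\eta$* if it always returns a set $F$ of at most $k$ nodes with $\operatorname{cov}_{(1+\eta)R}(F)\ge\alpha\,\mathrm{OPT}$.

The benchmark OPT always refers to the original limit $R$.

## 3 A tight lower bound on grid networks

**Proposition 3.1** *For all fixed $\varepsilon,\gamma>0$, it is NP-hard to approximate MAX-EXP-COVER-LRO-R with a single LRO within ratio $1-1/e+\varepsilon$, even with stretch $1+n^{-\gamma}$. This holds when $G$ is a square grid, all lengths and demands equal 1, $R$ is an integer below $n^\gamma$, and the reliabilities come from a finite set that contains 0 and 1 and depends only on $\varepsilon$.*

We reduce from the following form of the theorem of Feige (1998). For every $\varepsilon>0$ there is a constant $\Delta$ such that it is NP-hard to distinguish the two cases below, for set systems in which each set has at most $\Delta$ elements and each element lies in at most $\Delta$ sets.

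- YES: some $k$ sets cover all elements.
- NO: any $k$ sets cover at most a fraction $1-1/e+\varepsilon$ of the elements.

The bound $\Delta$ holds because Feige's reduction starts from 3SAT-5 and uses constantly many provers and repetitions; see also Feige and Vondrák (2010).

Take $\varepsilon=1/D$ for an integer $D\ge2$. We may assume that the sets are nonempty and that $k$ is at most the number of elements. Replace each element by $D$ copies. The system now has $N$ elements, with $k\le\varepsilon N$. Greedily color the elements with $c=D\Delta^2$ colors so that the elements of each set have distinct colors. Note that $c$ is a constant.

### 3.1 A wiring diagram for the set system

Consider $N$ horizontal *tracks* crossed by $J$ *columns*. Each element is a *wire* that runs from left to right, and between consecutive columns each track carries one wire. A column is empty or contains one vertical *bar* of one of two types.

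- A *set bar* for $S$ joins consecutive tracks whose wires are exactly the elements of $S$. The wires stay on their tracks.
- A *crossing bar* joins two adjacent tracks whose wires have different colors. These two wires exchange tracks.

**Lemma 3.1** *A diagram with an empty first column and a set bar for every set can be constructed in polynomial time.*

*Proof* Number the elements $1,\dots,N$. For a set $S$, let $a_i(S)$ be its element of color $i$, or 0 if there is none. Give each element $a$ of color $i$ the key $a-a_i(S)$, and order the elements by key, breaking ties arbitrarily.

Exactly the elements of $S$ have key zero, so they are consecutive and can receive a set bar. Moreover, elements of the same color appear in increasing order, whatever $S$ is. We pass from the order of one set to that of the next by at most $N^2$ exchanges of adjacent inverted pairs. No such pair is monochromatic, so each exchange can be made by a crossing bar. □

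A *junction* is a bar, or an intersection of a track and a column that lies on no bar. Each wire passes through one junction in each column. The wires through a junction have distinct colors, and either they form a set of the system or there are at most two of them.

### 3.2 Embedding the diagram in the grid

For $i=1,\dots,c$, define

$$p_i=D^{-i},\qquad \lambda_i=c\,(8J)^{c-i},\qquad \rho=2J\lambda_1+1 .$$

Let the spacing be $s=16D^{c+1}\rho$, and put $R=\rho s$ and $\Omega=s^2/(4D^c)$. Then $\varepsilon\Omega=4R$. All these numbers are polynomially bounded.

Place track $t$ at height $ts$ and column $j$ at abscissa $js$. For any integer $1\le\lambda\le\rho$, we can join $(x,y)$ to $(x+s,y)$ by a grid path of length $\lambda s$, which we call a *snake*. Start from the straight path. For $z=1,\dots,s/4$, replace the edge from $(x+2z-1,y)$ to $(x+2z,y)$ by a detour that goes up $2(\lambda-1)$ steps, right one step, and down again. The detours meet neither a column nor the next track.

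The network has four kinds of parts.

1. Each bar is a vertical path of reliability 1. Its length is less than $cs$.
2. Between consecutive columns, a wire of color $i$ is a snake of length $\lambda_i s$ and reliability $p_i$, called a *segment*.
3. A wire of color $i$ that starts on track $t$ has a *tail*. This is a snake from $(0,ts)$ to $(s,ts)$ of length $R-2J\lambda_i s$ and reliability $p_i$.
4. The same wire has a *town*. This is a rectangle of grid nodes with lower right corner $(0,ts)$, having $s/2$ nodes in each row and $sD^{i-c}/2$ rows. All its edges have reliability $p_i$. It has $\Omega/p_i$ nodes and diameter less than $s$.

Enclose these parts in a square grid of polynomial size with $n>R^{1/\gamma}$ nodes. All other edges have reliability 0, and every node has demand 1.

Let $H_i$ be the realization consisting of the edges of reliability at least $p_i$. For an element $a$ of color $i$, its *zone* $Z_a$ is the set of nodes within distance $R$, in $H_i$, of at least one node of its town.

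**Lemma 3.2** *(a) If $a$ has color $i$, then in $H_i$ every node of its town is within distance $R$ of every node of every junction of wire $a$.*

*(b) For each node $v$, the wires $a$ with $v\in Z_a$ pass through a common junction.*

*Proof* (a) The route uses the town, the tail, at most $J-1$ segments and at most $J$ junctions. Since $c\le\lambda_i$, its length is at most
$$s+(R-2J\lambda_i s)+(2J-1)\lambda_i s\le R .$$

(b) Let $a$ have color $i$. Consider a path in $H_i$ of length at most $R$ that starts in the town of $a$. After traversing the tail, it can continue for at most $2J\lambda_i s$ steps.

At a junction of $a$, all other wires have colors different from $i$. Segments of colors above $i$ have failed. Segments of colors below $i$ have length at least $8J\lambda_i s$, so the path cannot reach their midpoints. It cannot enter another tail, since the first column is empty. Thus each node of $Z_a$ either belongs to the town, tail, segments or junctions of $a$, or lies inside a segment of another wire whose nearer end is at a junction of $a$.

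Consequently, if $v$ lies on a junction, every wire whose zone contains $v$ passes through that junction. If $v$ lies inside a segment, every such wire passes through the junction at the nearer end. Any other node belongs to at most one zone. □

### 3.3 The approximation gap

*Proof of Proposition 3.1* In the YES case, place a facility on the set bar of each of the $k$ covering sets. By Lemma 3.2(a), a town of color $i$ is fully served whenever $\theta\le p_i$. Each town therefore contributes $\Omega$, and $\mathrm{OPT}\ge N\Omega$.

In the NO case, let $F$ be any set of at most $k$ nodes. By Lemma 3.2(b), the elements whose zones contain a given facility lie in one set of the system or number at most two. Hence $F$ meets at most
$$(1-1/e+\varepsilon)N+2k\le(1-1/e+3\varepsilon)N$$
zones.

Consider a town of color $i$. If $\theta>p_i$, its nodes are isolated. If the realization is $H_i$, the town is served only when $F$ meets its zone, and this case contributes at most $\Omega$. Realizations strictly larger than $H_i$ have total probability at most $\varepsilon p_i$, so they contribute at most $\varepsilon\Omega$.

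The tail, segments and junctions of one wire contain at most $R$ nodes. Nodes outside all four kinds of parts are always isolated, and in any realization at most $k\le N$ isolated nodes are served. Altogether,

$$\operatorname{cov}_R(F)\le(1-1/e+4\varepsilon)N\Omega+N(R+1)\le(1-1/e+5\varepsilon)N\Omega .$$

Finally, distances are integers and $(1+n^{-\gamma})R<R+1$, so the stretch changes no value. Rescaling $\varepsilon$ completes the proof. □

## 4 An approximation scheme with small stretch

We now show that the lower bound disappears under any constant stretch above 1. We write $|I|$ for the size of the input.

**Proposition 4.1** *For $\varepsilon,\eta\in(0,1]$, MAX-EXP-COVER-LRO-R on planar networks with a single LRO has a deterministic algorithm with ratio $1-\varepsilon$ and stretch $1+\eta$ that runs in time $|I|^{\mathrm{poly}(1/(\varepsilon\eta))}$. Lengths, demands and reliabilities are arbitrary.*

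A *client* is a pair $j=(u,q)$, with weight $P(q)w_u$. Its distance to a set $A$ of nodes is $d(j,A)=d_q(u,A)$. To compare two solutions, we view their facilities as red and blue *sites*. A node may carry one site of each color.

**Definition 4.1** Let $Y'\subseteq Y$ be sets of sites. We say that $Y'$ *represents client $j$ with error $\beta$* (relative to $Y$) if, in each color, the distance from $j$ to the nearest site of $Y'$ exceeds its distance to the nearest site of $Y$ by at most $\beta$.

### 4.1 A separator for all realizations

We use the following theorem of Matoušek (2014). The vertices of a string graph with $N$ vertices and $m\ge2$ edges can be partitioned into $A,S,B$ so that $|A|,|B|\le2N/3$, $|S|=O(\sqrt m\log m)$, and no edge joins $A$ to $B$. The intersection graph of any family of connected subgraphs of a planar graph is a string graph (see Lee 2017).

To obtain a string graph with few edges, we perturb distances by exponential shifts, as in Miller et al. (2013). Because the realizations are nested, few sites ever become the perturbed nearest site along a given path. This is similar in spirit to the stability of the perturbed leader in Kalai and Vempala (2005).

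**Lemma 4.1** *There is an absolute constant $N_0$ with the following property. Let $G$ be planar, let $Y$ be a set of $N\ge N_0$ sites, and let $C$ be a set of clients, each within distance $3R$ of a site of each color. Then $Y=Y_1\cup Y_2$, where*

$$|Y_1|,|Y_2|\le 3N/4,\qquad |Y_1|+|Y_2|\le(1+N^{-1/10})N,$$

*and all clients of $C$, apart from at most a fraction $N^{-1/10}$ by weight, are represented by $Y_1$ or $Y_2$ with error $N^{-1/10}R$.*

*Proof* We may assume that $C$ has positive weight. Rescale lengths so that $R=h=\lceil N^{1/8}\rceil$. For each client $j=(u,q)$ in $C$ and each site $v$ with $d_q(u,v)\le4h$, fix a shortest $u$–$v$ path $Q(j,v)$ in $G_q$.

Give the sites independent exponential shifts $\delta_v$ of mean 1. Say that $v$ *leads at* $(x,q)$ if $d_q(x,v)\le4h$ and $v$ minimizes $d_q(x,v)-\delta_v$ among the sites of its color. Put $K=30000\,h^2\ln N$. A path $Q(j,v)$ with $j=(u,q)$ is *crowded* if more than $K$ sites lead at some pair $(x,q')$ with $x$ on the path and $q'\ge q$.

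*Step 1: A fixed path is crowded with probability at most $N^{-3}$.* Mark at most $5h$ nodes of the path so that every node is within distance 1 of a mark along the path. Fix a mark $z$ and a color. For sites $v$ of that color and $q'\ge q$, write

$$a_v(q')=d_{q'}(z,v),\qquad Z(q')=\sum_v e^{-a_v(q')} .$$

The path survives in every such $G_{q'}$. So if $v$ leads at $(x,q')$, where $x$ is within distance 1 of $z$ along the path, then

$$a_v(q')\le4h+1,\qquad a_v(q')-\delta_v\le\min_{v'}\{a_{v'}(q')-\delta_{v'}\}+2 .\tag{1}$$

In particular, $e^{-4h-1}\le Z(q')\le N$. Since the realizations are nested, each $a_v$ is nonincreasing and $Z$ is nondecreasing. Group the indices $q'$ with $Z(q')\ge e^{-4h-1}$ into *phases* according to $\lfloor\ln Z(q')\rfloor$. There are at most $6h$ phases, and they do not depend on the shifts.

Consider a phase with first index $q_1$ and last index $q_2$, so that $Z(q_2)\le eZ(q_1)$. Define $\tau$ by $e^\tau Z(q_1)=4\ln N$. For every $a$ we have $\Pr[a-\delta_v\le\tau]=\min\{1,e^{\tau-a}\}$. Thus, except with probability at most $\exp(-e^\tau Z(q_1))=N^{-4}$, some site $v'$ has $a_{v'}(q_1)-\delta_{v'}\le\tau$.

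In that event, every site that satisfies (1) during the phase has $a_v(q_2)-\delta_v\le\tau+2$. The number of sites with this last property is a sum of independent indicators, with mean at most
$$e^{\tau+2}Z(q_2)\le4e^3\ln N<81\ln N .$$
The Chernoff bound $\Pr[X\ge t]\le2^{-t}$, valid for $t\ge6\,\mathbb E X$, shows that this number exceeds $500\ln N$ with probability at most $N^{-4}$.

There are at most $60h^2$ combinations of a mark, a color and a phase. The path is therefore crowded with probability at most $120h^2N^{-4}\le N^{-3}$.

*Step 2: Fixing the shifts.* Call a client *good* if none of its at most $N$ paths is crowded. A client fails to be good with probability at most $N^{-2}$. By Markov's inequality, the clients that are not good carry more than a fraction $1/N$ of the weight with probability at most $1/N$. Also, some shift exceeds $2\ln N$ with probability at most $1/N$. Fix shifts for which neither event occurs.

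Each client $j=(u,q)$ now *picks*, in each color, a site $v$ minimizing $d_q(u,v)-\delta_v$. This site is farther than the nearest one of its color by at most $2\ln N\le N^{-1/10}h$. In particular, $d_q(u,v)\le4h$.

The picked site leads at $(x,q)$ for every $x$ on $Q(j,v)$. Indeed, on moving from $u$ to $x$, the distance to $v$ drops by $d_q(u,x)$, and no other distance drops by more.

*Step 3: Sampling clients.* A partition $(A,S,B)$ of $Y$ *splits* a client if one of its picks is in $A$ and the other is in $B$. Draw $M=\lceil2N^{5/4}\rceil$ good clients independently, with probabilities proportional to their weights.

A partition that splits more than a fraction $N^{-1/4}$ of the good weight splits no sampled client with probability at most $e^{-2N}$. There are only $3^N$ partitions. We can therefore fix a sample such that every partition splitting no sampled client splits at most a fraction $N^{-1/4}$ of the good weight.

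*Step 4: The separator.* For each site $v$, let $T_v$ be the union of the paths $Q(j,v)$ over the sampled clients $j$ that pick $v$. It is connected or empty. Join two sites if their subgraphs share a node. The result is a string graph on $Y$, in which sites with empty $T_v$ are isolated.

Suppose that two of these paths, $Q(j,v)$ and $Q(j',v')$, share a node $x$. Write $j=(u,q)$ and $j'=(u',q')$, and assume $q\le q'$. By Step 2, $v'$ leads at $(x,q')$. As $Q(j,v)$ is not crowded, there are at most $K$ possibilities for $v'$. The string graph thus has at most $2MK=O(N^{3/2}\log N)$ edges.

Matoušek's theorem gives a partition $(A,S,B)$ with $|A|,|B|\le 2N/3$, no edge between $A$ and $B$, and $|S|=O(N^{3/4}\log^{3/2}N)\le N^{9/10}$. (With fewer than two edges such a partition is immediate.) The two picks of a sampled client are adjacent, so no sampled client is split.

Take $Y_1=A\cup S$ and $Y_2=B\cup S$. Every client that is not split has both picks in one of these sets. The split clients carry at most a fraction $1/N+N^{-1/4}\le N^{-1/10}$ of the weight. □

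All losses in Lemma 4.1 are measured by $N$, and not by $n$ or $L$. This lets us recurse down to parts of constant size.

**Lemma 4.2** *For $\sigma\in(0,1)$, let $b=\max\{N_0,\lceil(72/\sigma)^{10}\rceil\}$. Let $G$ be planar, let $X$ be a set of sites, and let $C$ be a set of clients, each within distance $2R$ of a site of each color. Then $X$ is a union of nonempty parts $X_1,\dots,X_t$ of size at most $b$, with $\sum_i|X_i|\le(1+\sigma)|X|$, such that all but at most a fraction $\sigma$ of $C$, by weight, is represented by some part with error $\sigma R$.*

*Proof* Apply Lemma 4.1 recursively to every set with more than $b$ sites. At each step, discard the exceptional clients and pass each other client to one of the two sets that represents it.

Along any branch, the sizes $N$ of the sets being divided exceed $b$ and decrease by a factor of at least $4/3$. Hence, along the branch,

$$\sum N^{-1/10}\le\frac{b^{-1/10}}{1-(3/4)^{1/10}}\le\frac\sigma2 .$$

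The accumulated error of a client is at most $\sigma R/2$, so the hypothesis of Lemma 4.1 continues to hold. By induction from the leaves, the discarded fraction is at most the largest such sum. Likewise, the total size of the parts is at most $|X|$ times the largest product $\prod(1+N^{-1/10})$ along a branch, and this product is at most $e^{\sigma/2}\le1+\sigma$. □

### 4.2 A local search algorithm

Let $\varphi$ equal 1 on $[0,R]$, decrease linearly to 0 on $[R,(1+\eta)R]$, and equal 0 afterwards. Define

$$\Phi(F)=\sum_{u,q}P(q)\,w_u\,\varphi(d_q(u,F)).$$

Then $\operatorname{cov}_R(F)\le\Phi(F)\le\operatorname{cov}_{(1+\eta)R}(F)$. Set $\sigma=\varepsilon\eta/48$, take $b$ from Lemma 4.2, and let $g=\lceil b/\sigma\rceil$.

The algorithm starts with any $k$ nodes that include a node maximizing $\Phi(\{v\})$. It replaces the current set $F$ by a $k$-set $F'$ whenever
$$|F'\setminus F|\le gb\quad\text{and}\quad\Phi(F')>(1+\sigma/k)\,\Phi(F).$$
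It stops when no such set exists.

*Proof of Proposition 4.1* The initial value is at least $1/k$ times the maximum of $\Phi$ over $k$-sets. So there are $O(\sigma^{-1}k\log(2k))$ iterations, each examining $n^{O(gb)}$ sets. This gives the running time.

Let $F$ be the output, let $O$ be an optimal solution with exactly $k$ nodes, and put $W=\operatorname{cov}_{(1+\eta)R}(F)$. If $k\le gb$, then $O$ is a candidate for $F'$, so $\mathrm{OPT}\le(1+\sigma)W$. Assume that $k>gb$.

Color $F$ red and $O$ blue. Let $C$ consist of the clients within distance $(1+\eta)R$ of both sets. Its weight is at most $W$. Apply Lemma 4.2 to these $2k$ sites and $C$, obtaining $t\le4k$ parts.

*Forming exchanges.* Let $O_i$ be the blue sites of $X_i$, and let $F_i$ be the red sites that lie in $X_i$ and in no other part. Put $\kappa_i=|O_i|-|F_i|$. Then $|\kappa_i|\le b$, and
$$0\le\sum_i\kappa_i\le\sum_i|X_i|-2k\le2\sigma k .$$

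We balance the parts as in Chaplick et al. (2018). Let $\bar\kappa$ be the mean of the $\kappa_i$. Order the parts so that all partial sums of $\kappa_i-\bar\kappa$ lie in $[-2b,2b]$. To do so, take a nonpositive term when the current sum is positive, and a nonnegative term otherwise.

Cut this order into blocks of $g$ parts, the last possibly shorter. There are at most $5k/g\le k$ blocks. For a block $B$, put $\kappa_B=\max\{0,\sum_{i\in B}\kappa_i\}$. Since $\kappa_B\le|B|\bar\kappa+4b$,

$$\sum_B\kappa_B\le2\sigma k+20bk/g\le22\sigma k .$$

Let $F^B$ be obtained from $F$ by removing the sets $F_i$ and then adding the sets $O_i$, for $i\in B$. It has at most $k+\kappa_B$ nodes, of which at most $gb$ are outside $F$.

*Upper bound on the gains.* If $F^B$ has more than $k$ nodes, assign each client to a nearest one, and keep the $k$ nodes with the largest contributions to $\Phi$. If it has fewer, add nodes of $F$. We obtain a candidate $F'$ with $\Phi(F')\ge\frac{k}{k+\kappa_B}\Phi(F^B)$. By the stopping rule,

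$$\Phi(F^B)-\Phi(F)\le\frac{\sigma+2\kappa_B}{k}\,\Phi(F).$$

Summing over the blocks gives

$$\sum_B\bigl(\Phi(F^B)-\Phi(F)\bigr)\le45\sigma W.\tag{2}$$

*Lower bound on the gains.* For a client $j$, write $f=\varphi(d(j,F))$, $o=\varphi(d(j,O))$ and
$$\Gamma=\sum_B\bigl(\varphi(d(j,F^B))-f\bigr).$$
A fixed nearest red site is removed in at most one block. Hence at most one term is negative, and $\Gamma\ge-f$. There are three cases.

1. Suppose $j\notin C$. Then $o=0$ or $f=0$. If $f=0$, all terms are nonnegative, and a block containing a nearest blue site contributes at least $o$. Either way, $\Gamma\ge o-f$.
2. Suppose $j$ is represented by a part $X_i$ with error $\sigma R$. The block containing $i$ contributes at least $o-f-\sigma/\eta$, since the slope of $\varphi$ is at most $1/(\eta R)$ in absolute value. Every other block keeps all red sites of $X_i$, so it contributes at least $-\sigma/\eta$. At most one term is negative, so $\Gamma\ge o-f-2\sigma/\eta$.
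3. The remaining clients have total weight at most $\sigma W$, and satisfy $\Gamma\ge o-f-1$.

The left side of (2) is therefore at least $\Phi(O)-\Phi(F)-(\sigma+2\sigma/\eta)W$. It follows that

$$\mathrm{OPT}\le\Phi(O)\le(1+48\sigma/\eta)W=(1+\varepsilon)W .\qquad\square$$

**Corollary 4.1** *On planar networks with a single LRO, integer lengths and integer $R$, ratio $1-\varepsilon$ can be attained without stretch in time $|I|^{\mathrm{poly}(R/\varepsilon)}$.*

*Proof* Take $\eta=1/(2R)$. □

This extends the PTAS of Narayanaswamy et al. (2018) from $R=1$ to every fixed $R$. It also shows that the parameters of Proposition 3.1 are of the right order. For fixed $\varepsilon$, our running time is $|I|^{n^{o(1)}}$ when the stretch is $1+n^{-o(1)}$, or when lengths are integers and $R=n^{o(1)}$. So the NP-hardness cannot extend to either range unless NP has subexponential time algorithms.

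## 5 Further hardness results

### 5.1 NP-hardness on trees

Without a distance limit, or without failures, the problem is polynomial on trees. The combination is not. Our proof passes through covering points by one interval from each of several pairs, a problem of the kind studied by Arkin et al. (2015). We include the reduction.

**Proposition 5.1** *MAX-EXP-COVER-LRO-R with a single LRO is strongly NP-hard on trees with unit edge lengths.*

*Proof* Satisfiability is NP-complete when each variable occurs at most three times (Tovey 1984). After eliminating pure variables and renaming literals, each variable has one negative occurrence and one or two positive occurrences. Let $k$ be the total number of occurrences.

Create points $1,\dots,N$, with two consecutive points for each variable and one point for each clause. Each occurrence receives two intervals. Its *clause interval* is the point of its clause. Its *variable interval* consists of both points of its variable, except that two positive occurrences of the same variable receive one point each.

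We claim that all points can be covered, using one interval per occurrence, exactly when the formula is satisfiable. Given a satisfying assignment, let true occurrences use their clause intervals and false occurrences their variable intervals. Conversely, covering the points of a variable requires the variable interval of its negative occurrence, or those of all its positive occurrences. The occurrences that use clause intervals can thus be made true simultaneously, which proves the claim.

Put $R=2N+1$ and $B=N+k+1$. A *link* $(\ell,p)$ is a path of $\ell$ edges, each of reliability $p$. Build a tree from a hub as follows, with zero demand wherever none is specified.

- For each point $j$, attach a leaf of demand 1 to the hub by a link $(N+1-j,\ j/N)$.
- For each occurrence, attach a node to the hub by a link $(N,1)$. To this node attach a *guard* of demand 1 by a link $(N+1,\ 1/N)$.
- For each interval $[\alpha,\beta]$ of an occurrence, attach an *option* to the node of that occurrence by a link $(\alpha,\ \beta/N)$. To the option attach a *heavy leaf* of demand $B$ by a link $(R,1)$.

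We ask whether $\mathrm{OPT}\ge kB+k/N+\sum_{j=1}^N j/N$.

A heavy leaf can be served only from its own link, and all other demands sum to less than $B$. Reaching the target therefore requires facilities on $k$ different links to heavy leaves. Moving each facility along its link to the option loses nothing.

An option for $[\alpha,\beta]$ serves its own guard with probability $1/N$, and serves no other guard. Its distance to the leaf of point $j$ is $R+\alpha-j$. So it serves that leaf only if $\alpha\le j$, and then with probability $\min\{\beta,j\}/N$. Under an LRO, the probability that a node is served is the maximum of these probabilities over the facilities.

Hence the target is reached exactly when one option is chosen for each occurrence and the chosen intervals cover every point. All numbers in the construction have polynomially bounded numerators and denominators. □

### 5.2 The case with two LROs

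Without a distance limit, two orders are still tractable (Hassin et al. 2017). Proposition 4.1 has no such extension.

**Proposition 5.2** *There is a constant $\varepsilon_0>0$ such that, unless P = NP, no polynomial time algorithm has ratio $1-\varepsilon_0$ with any stretch below 2 on planar networks with two LROs and nonnegative lengths. This holds even for 0–1 reliability vectors.*

*Proof* Minimum vertex cover is APX-hard on cubic graphs (Alimonti and Kann 2000). Let $H$ be a cubic graph with $m$ edges and minimum cover size $k\ge m/3$. We may assume $k$ is known, by trying all values.

Split the edges of $H$ into two classes: a maximal spanning forest, and the rest, which has maximum degree at most two. Both classes are planar. Pach and Wenger (2001) showed that a planar graph can be drawn in polynomial time without crossings, with its vertices at prescribed points and linearly many bends per edge. Draw both classes on the same points, in general position, and make each crossing a node. Each edge of $H$ becomes a path, and paths of the same class are internally disjoint.

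Insert into each path a new node of demand 2. Give the two end edges of each path length 1, and its other edges length 0. Attach to each vertex of $H$ a leaf of demand 2 by an edge of length 1 that never fails. All other demands are zero, and $R=1$. Two equally likely scenarios each keep one class of paths and destroy the other. A minimum vertex cover shows that $\mathrm{OPT}\ge2k+m$.

Now allow any limit below 2. A facility at a vertex of $H$, or at its leaf, collects at most 2 from that leaf. Apart from this, it serves only the demand nodes of the incident edges, each worth 1 in expectation. Any other facility serves at most one demand node in each scenario, and so collects at most 2.

Thus a solution of value at least $(1-\varepsilon_0)(2k+m)$ yields at most $k$ vertices that leave at most $\varepsilon_0(2k+m)\le5\varepsilon_0k$ edges uncovered. Adding one endpoint of each gives a vertex cover of size at most $(1+5\varepsilon_0)k$. For small enough $\varepsilon_0$ this implies P = NP. □

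## 6 Conclusions

With an exact distance limit, a single LRO makes a square grid as hard to approximate as an arbitrary network, and makes the problem NP-hard on trees. The inapproximability depends on polynomially small relative differences in distance. Any fixed tolerance in the limit admits an approximation scheme on planar networks with one order, but not with two unless P = NP.

The constants in the analysis of the scheme are very large, so it establishes approximability rather than a practical running time. We leave open whether the exponent of the running time can be made independent of $\varepsilon$ and $\eta$, and whether trees admit a PTAS without stretch.

## References

Alimonti P, Kann V (2000) Some APX-completeness results for cubic graphs. Theor Comput Sci 237:123–134

Arkin EM, Banik A, Carmi P, Citovsky G, Katz MJ, Mitchell JSB, Simakov M (2015) Choice is hard. In: Proceedings of ISAAC, LNCS, vol 9472, pp 318–328

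Bhore S, Chan TM, Manurangsi P (2026) Approximation algorithms for geometric maximum coverage. arXiv:2607.29160

Chaplick S, De M, Ravsky A, Spoerhase J (2018) Approximation schemes for geometric coverage problems. In: Proceedings of ESA. arXiv:1607.06665

Cohen-Addad V, Klein PN, Mathieu C (2019) Local search yields approximation schemes for k-means and k-median in Euclidean and minor-free metrics. SIAM J Comput 48(2):644–667

Feige U (1998) A threshold of ln n for approximating set cover. J ACM 45(4):634–652

Feige U, Vondrák J (2010) The submodular welfare problem with demand queries. Theory Comput 6:247–290

Gunnec D, Salman FS (2007) Assessing the reliability and the expected performance of a network under disaster risk. In: Proceedings of INOC, Spa, Belgium

Hassin R, Ravi R, Salman FS (2017) Multiple facility location on a network with linear reliability order of edges. J Comb Optim 34:931–955

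Kalai A, Vempala S (2005) Efficient algorithms for online decision problems. J Comput Syst Sci 71(3):291–307

Lee JR (2017) Separators in region intersection graphs. In: Proceedings of ITCS

Matoušek J (2014) Near-optimal separators in string graphs. Comb Probab Comput 23(1):135–139

Megiddo N, Zemel E, Hakimi SL (1983) The maximum coverage location problem. SIAM J Algebraic Discrete Methods 4(2):253–261

Miller GL, Peng R, Xu SC (2013) Parallel graph decompositions using random shifts. In: Proceedings of SPAA, pp 196–203

Mustafa NH, Ray S (2010) Improved results on geometric hitting set problems. Discrete Comput Geom 44(4):883–895

Narayanaswamy NS, Nasre M, Vijayaragunathan R (2018) Facility location on planar graphs with unreliable links. In: Proceedings of CSR, LNCS, vol 10846, pp 269–281

Pach J, Wenger R (2001) Embedding planar graphs at fixed vertex locations. Graphs Comb 17(4):717–728

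Tovey CA (1984) A simplified NP-complete satisfiability problem. Discrete Appl Math 8(1):85–89
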